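\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\pos}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Chase Termination for Structural Acyclicity Properties on Position Graphs with Unifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baget, Garreau, Mugnier and Rocher state that an acyclicity property which guarantees chase termination still does so when it is tested on their position graph with unifiers. We give a short proof for the five chase variants they name, under three provisos. The property must be \emph{structural}, that is, preserved by a certain re-encoding of the graph, as are all properties defined by propagation rules of the usual kind. Rule dependencies must match the chase variant. The paths that define the graph may repeat rules and use empty unifiers. Examples show that the statement becomes false if any one proviso is dropped. The main step replaces the analysis of unifiers along a derivation with one maximal choice per rule.
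\end{abstract}

\section{Introduction}

\emph{Existential rules} are implications whose conclusions may introduce new individuals. The \emph{chase} applies such rules to data until all of them are satisfied, and its result can be used to answer conjunctive queries. As the process may go on forever, many sufficient conditions for termination have been studied. Some follow values through argument positions \citep{fagin,marnette,kr}, and others ask which rules can trigger which \citep{baget04,dnr}.

\citet{bgmr}, henceforth BGMR, merge these two kinds of information in a graph $PG^U$, a subgraph of the full position graph $PG^F$. Their central result, Theorem~3, says that if a property $Y$ guarantees termination when tested on $PG^F$, then it does so when tested on $PG^U$. Why can the missing edges be ignored, and what must be assumed of $Y$?

\emph{1. Making the statement precise.} Read without any proviso, the theorem is false. First, nothing in the definitions relates the behavior of $Y$ on one graph to its behavior on another. We require $Y$ to be \emph{structural} (Definition~\ref{def:wiring}), and check this for markings defined by propagation. Second, for the skolem chase the dependency relation must not discard applications that this chase performs. Third, the paths in the definition of $PG^U$ must be allowed to repeat rules and to use empty unifiers. Examples~\ref{ex:useful}--\ref{ex:marking} show what fails otherwise.

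\emph{2. Proving it.} The edges of $PG^U$ are defined through \emph{agglomerated rules}, which collect unifiers along sets of paths. We never build these rules from a derivation. Within a strongly connected component of the dependency graph, we fix one maximal agglomerated rule for each rule. A variable that is still existential in it yields values that no rule of the component ever reads, since the first reading would contradict maximality. Every edge that is used is then witnessed by a unifier of just two atoms.

We use the definitions of BGMR, but none of their results.

\section{Preliminaries}

\paragraph{Existential rules.}
Terms are constants or variables. Atomsets are finite unless they are models or chase results. A rule $R=B\to H$ consists of two atomsets, its body and its head. A variable of $H$ is a \emph{frontier} variable if it occurs in $B$, and is \emph{existential} otherwise. Sets of rules are finite. Different rules, or two copies of one rule, are tacitly renamed apart.

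A \emph{trigger} on an atomset $F$ is a pair $t=(R,\pi)$, where $\pi$ is a homomorphism from $B$ to $F$. To apply it, extend $\pi$ by sending the existential variables to distinct fresh variables, the \emph{nulls} of $t$, and form $F\cup\pi(H)$. The trigger is \emph{useful} in $F$ if $\pi|_B$ does not extend to a homomorphism from $B\cup H$ to $F$. Two triggers are \emph{frontier-equal} if they have the same rule and agree on its frontier.

\paragraph{Derivations.}
A \emph{derivation} from $F_0$ is a sequence of triggers $t_i=(R_i,\pi_i)$, with $R_i=B_i\to H_i$, where $t_i$ is applied to $F_{i-1}$ and yields $F_i$. It is a \emph{skolem} derivation if every step adds an atom and no two steps are frontier-equal. It is \emph{restricted} if every $t_i$ is useful in $F_{i-1}$. Restricted derivations are skolem derivations. Note that being useful and adding an atom both pass from an atomset to any subset that contains the image of the body.

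\section{Chase Termination}

BGMR name five variants $C$ of the chase: oblivious, frontier, skolem, restricted and core. The oblivious case of the theorem will turn out to be vacuous. By a \emph{$C$-derivation} we mean a skolem derivation if $C$ is frontier or skolem, and a restricted derivation if $C$ is restricted or core.

A model of $(F,\R)$ is \emph{universal} if it maps homomorphically to every model. We use three standard facts \citep{fagin,dnr,marnette}.
\begin{itemize}
\item[(F1)] If the $C$-chase halts on $(F,\R)$, then $(F,\R)$ has a finite universal model.
\item[(F2)] If the $C$-chase does not halt and $C$ is not oblivious, there is an infinite $C$-derivation. (The core chase halts whenever the restricted chase does.)
\item[(F3)] Replace each existential variable $z$ by a term $f_z(\vec x)$, where $\vec x$ is the frontier of its rule. The closure of $F$ under the resulting rules, the \emph{skolem closure}, is a universal model. Here homomorphisms treat functional terms as variables.
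\end{itemize}

\section{Known Acyclicity Notions}

\paragraph{Rule dependency.}
Suppose that a trigger $t$ of $R$ on $F$ yields $F'$, and that $t'$ is a trigger of $R'$ on $F'$ but not on $F$. We say that $R'$ \emph{depends} on $R$ if these can be chosen so that:
\begin{itemize}
\item for the restricted and core chase, $t'$ is useful in $F'$;
\item for the frontier and skolem chase, $t'$ adds an atom to $F'$ and is not frontier-equal to $t$.
\end{itemize}
The graph $GRD(\R)$ has an edge from $R$ to $R'$ when $R'$ depends on $R$. We call its strongly connected components simply \emph{components}.

The first clause is the definition of BGMR. The second adapts it to the skolem chase, in the manner of \citet{grau}. One of BGMR's own examples shows that an adaptation is needed. (Dropping usefulness altogether would also do, since our proof tolerates extra edges in $GRD(\R)$.)

\begin{example}[Usefulness and the skolem chase]\label{ex:useful}
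After an application of the rule $p(x)\to r(x,y),r(y,y),p(y)$, the only new trigger is not useful. Under the first clause there is no dependency, so the graph $PG^U$ defined below is acyclic. Yet the skolem chase from $p(a)$ is infinite.
\end{example}

\paragraph{Unifiers.}
A \emph{piece-unifier} of a body $B$ with a rule of head $H$ consists of sets $B'\subseteq B$ and $H'\subseteq H$ and a substitution $\mu$ with $\mu(B')=\mu(H')$. It must not identify an existential variable of $H'$ with a constant, with another term of $H'$, or with a variable shared by $B'$ and $B\setminus B'$. BGMR spell out only the last restriction; the proof below is valid with or without the other two.

For a set $T$ of existential variables of $R$, let $R[T]$ be $R$ with an atom $\mathit{fr}(z)$ added to its body for each $z\in T$, where $\mathit{fr}$ is a new predicate. The variables of $T$ are thus no longer existential.

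\begin{definition}[Agglomerated rule]\label{def:agg}
Let $R=Q_1,\dots,Q_n$ be a path in $GRD(\R)$, and put $T_1=\emptyset$. For each $l<n$, choose a piece-unifier of the body of $Q_{l+1}$ with $R[T_l]$, and obtain $T_{l+1}$ by adding to $T_l$ the existential variables of its part $H'$. With these choices, the path \emph{frees} $T_n$. An \emph{agglomerated rule} for $(R,R')$ is a rule $R[T]$, where $T$ is a union of one or more sets freed by paths from $R$ to direct predecessors of $R'$.
\end{definition}

Paths may repeat rules, and the empty unifier ($B'=H'=\emptyset$) may be chosen. The wording of BGMR's definitions excludes neither, and Example~\ref{ex:paths} shows that both must be allowed.

\paragraph{Position graphs.}
A position graph of $\R$ has a node $\pos ak$ for the $k$-th argument of each occurrence $a$ of an atom in a body or head. A node is frontier or existential if its term is. Inside a rule, each frontier position of the body has an edge to every head position that has the same term or is existential. There are also \emph{transition edges} $\pos hk\to\pos bk$, where $h$ is in the head of a rule $R$, $b$ is in the body of a rule $R'$, and the two atoms have the same predicate. Such an edge is present:
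\begin{itemize}
\item in $PG^F(\R)$, always;
\item in $PG^D(\R)$, if $GRD(\R)$ has a path of positive length from $R$ to $R'$;
\item in $PG^U(\R)$, if the terms at its two ends are identified by a piece-unifier of the body of $R'$ with an agglomerated rule for $(R,R')$.
\end{itemize}
An agglomerated rule requires a path, so $PG^U(\R)\subseteq PG^D(\R)$.

\begin{example}[Repetitions and empty unifiers]\label{ex:paths}
Consider the rules
\[
\begin{array}{ll}
R_1: t(x,y)\to p(z_1),q(z_2),r(z_1,z_2,z_3),s(z_3,y) & R_2: p(u)\to p'(u)\\
R_4: r(u,v,w),p'(u),q'(v)\to r'(w) & R_3: q(u)\to q'(u)\\
R_5: s(w,y),r'(w)\to t(y,z).
\end{array}
\]
From $t(a,b)$ they generate an infinite $t$-path, and no chase halts. The dependencies form the cycles $R_1R_2R_4R_5$ and $R_1R_3R_4R_5$. When a path from $R_1$ first reaches $R_4$, it has freed at most one of $z_1,z_2$, so only the empty unifier is available. If either empty unifiers or repetitions are forbidden, no path from $R_1$ to $R_4$ frees $z_3$, and no edge enters $\pos{s(w,y)}2$. Every cycle of $PG^F$ passes through this node, so $PG^U$ is then acyclic. If both are allowed, the path $R_1R_2R_4R_5R_1R_3R_4$ frees all three variables.
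\end{example}

\paragraph{Acyclicity properties.}
A \emph{marking function} $Y$ assigns to each node $v$ of a position graph a set of nodes reachable from $v$, its marking. The graph \emph{satisfies} $Y$ if no existential position lies on a cycle contained in its own marking. A set $\R$ satisfies $Y^X$ if $PG^X(\R)$ satisfies $Y$. We say that $Y$ \emph{ensures} the halting of the $C$-chase if this chase halts on all $(F,\R)$ such that $\R$ satisfies $Y^F$. For instance, marking all reachable nodes gives weak acyclicity \citep{fagin}.

\begin{example}[Unconstrained markings]\label{ex:marking}
Let $Y$ mark all reachable nodes if the graph has every possible transition edge, and nothing otherwise. Then $Y^F$ is weak acyclicity, so $Y$ ensures the halting of the skolem chase. Take the rules $p(x,y)\to p(y,z)$ and $p(u,v),q(v)\to r(v)$. The second does not depend on the first, so $PG^U$ lacks an edge and satisfies $Y$. No chase halts from $p(a,b)$.
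\end{example}

\paragraph{Earlier arguments.}
BGMR defer the proof of their theorem to a technical report; the omitted proofs are collected in the appendix of \citet{long}. As we recall that appendix (we did not have it at hand), it orders the applications that support a given one, extracts triggering sequences, and builds agglomerated rules from them. We keep its aim, which is to show that the edges used by a derivation belong to $PG^U$. The maximality argument of Proposition~\ref{prop:follow} replaces that construction.

The reduction to components goes back to \citet{baget04} and \citet{dnr}; see also \citet{meier} and \citet{grau}. Proposition~\ref{prop:component} is a version of it, proved here for completeness. Definition~\ref{def:wiring} combines two known devices: separating flows of values by renaming predicates, as in the rewritings of \citet{spezzano}, and the semi-enrichment of \citet{grahne}, to which we add the existential variables. Later analyses of sequences of rule applications, aimed at other criteria, include \citet{karimi} and \citet{kuchenmeister}.

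\section{Proving Termination}

We first confine an infinite derivation to one component. We then show that it uses only edges of $PG^U$, and finally turn these edges into a set of rules to which the hypothesis on $Y$ applies.

\begin{proposition}[One component]\label{prop:component}
If $\R$ has an infinite $C$-derivation, then it has one whose rules all belong to a single component, and this component contains an edge.
\end{proposition}

\begin{proof}
Let $N_i=F_i\setminus F_{i-1}$. Say that step $i$ \emph{feeds} step $j$ if $\pi_j(B_j)$ meets $N_i$, and let $\prec$ be the transitive closure of this relation. We claim that if $i\prec j$, then $GRD(\R)$ has a path of positive length from $R_i$ to $R_j$.

By induction on $j-i$, we may assume that no $k$ satisfies $i\prec k\prec j$. Then $i$ feeds $j$. Put $F=F_{i-1}\cup(\pi_j(B_j)\setminus N_i)$. A step $k>i$ that adds an atom containing a null of $t_i$ must have read that null, so $i\prec k$ by induction on $k$. Such a step cannot feed $j$. Hence the nulls of $t_i$ are fresh for $F$, and applying $t_i$ to $F$ yields $F'=F_i\cup\pi_j(B_j)$. Now $t_j$ is a trigger on $F'$ but not on $F$, and it meets the remaining condition for dependency because $F'\subseteq F_{j-1}$. This proves the claim.

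Among the components used infinitely often, choose one, $\Sc$, that is not reachable from any of the others. After some step $n$, no rule outside $\Sc$ from which $\Sc$ is reachable is applied. By the claim, the later $\Sc$-steps are fed only by one another and by steps up to $n$. They therefore form an infinite $C$-derivation from $F_n$. As there are only finitely many triggers on $F_n$, one of these steps feeds another, so $\Sc$ contains an edge.
\end{proof}

A position graph $G$ \emph{links} a head atom $h$ to a body atom $b$ if they have the same predicate and $G$ contains $\pos hk\to\pos bk$ for all $k$. A derivation \emph{follows} $G$ if $G$ links $h\in H_i$ to $b\in B_j$ whenever $i<j$ and $\pi_i(h)=\pi_j(b)$.

\begin{proposition}[Used edges]\label{prop:follow}
Let $\Sc$ be a component that contains an edge. Every derivation with rules in $\Sc$ follows $PG^U(\R)$.
\end{proposition}

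\begin{proof}
For each $R\in\Sc$, choose a largest set $T$ freed by a path from $R$ inside $\Sc$, and put $R^*=R[T]$. Call the existential variables of $R^*$ \emph{locked}, and likewise the nulls created for them. Given $R'\in\Sc$, we can prolong the path by empty unifiers to a direct predecessor of $R'$ in $\Sc$. Therefore:
\begin{itemize}
\item[(a)] $R^*$ is an agglomerated rule for $(R,R')$.
\item[(b)] No piece-unifier of the body of $R'$ with $R^*$ has a locked variable in its part $H'$, since one more step, to $R'$, would then free a larger set.
\end{itemize}

We claim that no $\pi_j(B_j)$ contains a locked null. Otherwise take the least such $j$, let $t_i$ be the step that created such a null, and let $Z$ be the set of locked nulls of $t_i$. No step before $j$ has read a member of $Z$, so every atom of $F_{j-1}$ containing one lies in $\pi_i(H_i)$. Hence $\pi_i\cup\pi_j$ unifies
\[
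B'=\{b\in B_j:\pi_j(b)\text{ contains a member of }Z\}
\quad\text{with}\quad
H'=\{h\in H_i:\pi_i(h)\in\pi_j(B')\}.
\]
The image of a locked variable belongs to $Z$. It is thus neither a constant, nor the image of another term of $H_i$, nor the image of a variable of $B_j\setminus B'$. So this is a piece-unifier with $R_i^*$. As $H'$ contains a locked variable, this contradicts (b).

Now let $\pi_i(h)=\pi_j(b)$ with $i<j$. By the claim, $h$ has no locked variable. So $\pi_i\cup\pi_j$, with the parts $\{b\}$ and $\{h\}$, is a piece-unifier of $B_j$ with $R_i^*$. By (a), $PG^U(\R)$ links $h$ to $b$.
\end{proof}

The hypothesis on $Y$ speaks only of full position graphs. To use it, we give each body atom a private predicate, and let each head atom write to the predicates of the atoms it is linked to. Let $\vec s_a$ denote the tuple of arguments of an atom $a$.

\begin{definition}[Wiring, structural property]\label{def:wiring}
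Let $G$ be $PG^U(\R)$ or $PG^D(\R)$, and let $\Sc$ be a component. Take a new predicate $p_b$ for each occurrence $b$ of a body atom in $\Sc$, and a new predicate $q_R$ for each $R\in\Sc$. If $R=B\to H$ has frontier $\vec x$ and existential variables $\vec z$, let $W(R)$ be the rule
\[
\{p_b(\vec s_b):b\in B\}\ \to\ \{p_b(\vec s_h):h\in H,\ b\text{ in a body of }\Sc,\ G\text{ links }h\text{ to }b\}\cup\{q_R(\vec x,\vec z)\}.
\]
The \emph{wiring} $W(G,\Sc)$ is the set of these rules. The property $Y$ is \emph{structural} if $W(G,\Sc)$ satisfies $Y^F$ whenever $G$ satisfies $Y$.
\end{definition}

The full graph of the wiring redraws the links of $G$ inside $\Sc$, with one copy of a head atom for each link that leaves it. The positions of the $q_R$-atoms have no outgoing edges. A structural property is one that finds no new marked cycle in this redrawing; see Proposition~\ref{prop:structural}.

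\begin{proposition}[Simulation]\label{prop:wiring}
If an infinite skolem derivation with rules in $\Sc$ follows $G$, then there is an atomset $F^*$ such that $(F^*,W(G,\Sc))$ has no finite universal model.
\end{proposition}

\begin{proof}
Regard the variables of $F_0$ as new constants, and rename each null $\pi_i(z)$ as $f_z(\pi_i(\vec x))$. This renaming is injective, as no two steps are frontier-equal. Let $F^*$ consist of the atoms $p_b(\vec s)$ such that $p(\vec s)\in F_0$, where $p$ is the predicate of $b$. Let $K$ be the skolem closure of $F^*$ under the wiring.

By induction on $j$, $\pi_j$ maps the body of $W(R_j)$, and hence its head, into $K$. Indeed, for $b\in B_j$, either $\pi_j(b)\in F_0$, or $\pi_j(b)=\pi_i(h)$ with $i<j$ and $h$ linked to $b$. In both cases $p_b(\pi_j(\vec s_b))\in K$. Different steps give different $q_R$-atoms, so $K$ is infinite.

Each term $f_z(\vec s)$ of $K$, with $z$ existential in $R$, occurs in the unique $q_R$-atom of $K$ whose arguments begin with $\vec s$. An endomorphism of $K$ that fixes $\vec s$ therefore fixes $f_z(\vec s)$. By induction on terms, the identity is the only endomorphism of $K$. By (F3), a finite universal model $U$ would give homomorphisms $K\to U\to K$, and so an endomorphism with finite image, which is impossible.
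\end{proof}

We can now prove Theorem~3 of BGMR, with dependencies and agglomerated rules as defined above.

\begin{theorem}\label{thm:main}
Let $C$ be the oblivious, frontier, skolem, restricted or core variant, and let $Y$ be a structural acyclicity property that ensures the halting of the $C$-chase. If $\R$ satisfies $Y^U$ or $Y^D$, then the $C$-chase halts on $(F,\R)$ for every $F$.
\end{theorem}

\begin{proof}
The rule $p(x,y)\to p(x,z)$ has no cycle through its existential position, so it satisfies $Y^F$. Its oblivious chase from $p(a,b)$ is infinite, so $C$ is not oblivious.

Let $G$ be one of $PG^U(\R)$, $PG^D(\R)$ that satisfies $Y$. By (F2), it suffices to rule out an infinite $C$-derivation. Given one, Propositions~\ref{prop:component} and~\ref{prop:follow} yield an infinite skolem derivation in a component $\Sc$ that follows $PG^U(\R)$, and hence $G$. By Proposition~\ref{prop:wiring} and (F1), the $C$-chase fails to halt on some $(F^*,W(G,\Sc))$. But $W(G,\Sc)$ satisfies $Y^F$, a contradiction.
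\end{proof}

\section{Further Remarks}

\paragraph{Structural properties.}
Call a marking function \emph{inductive} if the relation ``$w$ is in the marking of $v$'', possibly together with auxiliary relations on nodes, is the least solution of a fixed set of implications. Each implication concludes that one of these relations holds, from premises of the following forms:
\begin{itemize}
\item one of the relations holds of given nodes, or holds as one argument ranges over all body positions of the variable at a given node;
\item two nodes are joined by an edge, or by a transition edge whose atoms have unifiable (skolemized) tuples of arguments;
\item two nodes carry the same variable, or a node is frontier, existential, in a body or in a head.
\end{itemize}
The marking for weak acyclicity is inductive. So are the propagation procedures of joint acyclicity \citep{kr}, where a null passes a variable once it has reached all its body positions, and of super-weak acyclicity \citep{marnette}, which also tests unifiability.

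\begin{proposition}\label{prop:structural}
Every inductive marking function is structural.
\end{proposition}

\begin{proof}
Define a map $\rho$ from $PG^F(W(G,\Sc))$ to $G$. It sends the body position $\pos{p_b(\vec s_b)}k$ to $\pos bk$, the head position $\pos{p_b(\vec s_h)}k$ to $\pos hk$, and a position of the $q_R$-atom to any head position of $R$ with the same variable. This map preserves terms, the kinds of nodes, and the edges inside rules, and it is onto the body positions of $\Sc$. It sends each transition edge to a transition edge of $G$ between atoms with the same tuples of arguments. By induction on the implications, $\rho$ therefore preserves all the relations. A marked cycle through an existential position $v$ is thus sent to a closed path inside the marking of $\rho(v)$, and this path contains a cycle through $\rho(v)$.
\end{proof}

\paragraph{Other properties.}
Example~\ref{ex:marking} shows that some assumption on $Y$ is needed, but not that ours is the weakest. One could instead take the guarantee of $Y$ to be that no infinite $C$-derivation follows a graph satisfying $Y$. Under that reading, Propositions~\ref{prop:component} and~\ref{prop:follow} alone give termination, whether or not $Y$ is structural.

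\section{Conclusion}

Inside a component, one maximal agglomerated rule for each rule accounts for every transition edge that a derivation can use. This gives the termination theorem of BGMR for structural properties, with the stated conventions on dependencies and paths. The proof shows that all $C$-derivations are finite, so the order of rule applications need not be breadth-first. We have not examined their refinement $Y^{U+}$ or their extension to negation.

\end{document}
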